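\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Db}{\bar D}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Scaling laws for randomly initialised\\ deep linear networks of finite width}
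\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flow for linear networks of depth $L$ and width $N$ on power-law data with capacity exponent $\alpha>1$ and source exponent $\zeta>0$. Earlier analyses indicate that depth improves on the kernel rate $t^{-\zeta}$ for all $\zeta<1$ and leaves the exponent unchanged for $\zeta>1$. We determine the loss under Gaussian initialisation and find a different picture. For $\zeta<1$ it is of order $t^{-L\zeta/(L\zeta+1-\zeta)}+(Nt)^{-\alpha\zeta/(\alpha\zeta+1)}$, uniformly in width and time. For $\zeta>1$ it is eventually of order $(Nt)^{-\alpha/(\alpha+1)}$. At any fixed width, the exponent therefore stops improving at depth $\alpha(1-\zeta)$, and it exceeds the kernel exponent if and only if $\zeta<1-1/\alpha$. The proof rests on a regularised conservation law for the first layer. It shows that the loss along the non-convex flow agrees, up to constants, with the optimal value of the criterion that penalises the distance to the initialisation.
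\end{abstract}

\section{Introduction}

The loss of a neural network often decays like a power of training time and model size \citep{Kap2020}. For models that are linear in their parameters, the exponents can be read off from the spectrum of the data, see \citet{BorAtaPeh2024} and \citet{Paq2024}. Much less is known when the features are trained as well. Deep linear networks \citep{Sax2014} are the simplest models of this kind. Their classical convergence theory \citep{AroCohGolHu2019,MinVidMal2023,ChiColFerFig2024} gives exponential rates that degenerate with the smallest eigenvalue of the data covariance, so it does not capture power laws. We determine the power law, with matching upper and lower bounds, for networks of arbitrary depth and finite width started from Gaussian weights.

Let $\cH$ be the space of square-summable sequences. The feature vector $x\in\cH$ has second moment operator $\Sigma=\diag(s_j)$ with $1\ge s_1\ge s_2\ge\dots>0$. The regression function is $\sum_j y_jx_j/\sqrt{s_j}$ for a unit vector $y\in\cH$. We impose the capacity and source conditions
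\begin{equation}\label{EqPower}
s_j\asymp j^{-\alpha},\qquad \sum_{j:\,s_j\le\mu}y_j^2\asymp\mu^{\zeta},\quad \mu\in(0,1],
\end{equation}
with $\alpha>1$ and $\zeta>0$. The second one holds for instance if $y_j^2\asymp j^{-\alpha\zeta-1}$. A task is called \emph{hard} if $\zeta<1$ and \emph{easy} if $\zeta>1$. Only easy targets lie in the reproducing kernel Hilbert space of the features. A linear network $x\mapsto W_L\cdots W_1x$ with scalar output has the excess prediction loss
\begin{equation*}
\ell=\norm{y-\Sigma^{1/2}W_1^\top\cdots W_L^\top}^2 .
\end{equation*}
All layers follow the gradient flow of $\ell/2$, and $\ell_t$ is the loss at time $t$. A single layer started at zero gives the \emph{kernel rate} $\ell_t=\norm{e^{-t\Sigma}y}^2\asymp t^{-\zeta}$. From now on $L\ge2$.

By \emph{Gaussian initialisation of width $N$} we mean that all hidden layers have $N$ units and that $W_1(0),\dots,W_{L-1}(0)$ have independent $\mathcal N(0,\sigma^2/N)$ entries, for a fixed $\sigma>0$. The readout $W_L(0)$ is either zero or drawn in the same way. Up to the unit of time, this is the mean field or maximal update parametrisation \citep{YanHu2021,BorPeh2025}.

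Using dynamical mean field theory for a two-layer model with projected updates, \citet{BorAtaPeh2025} predicted that feature learning raises the exponent of hard tasks from $\zeta$ to $2\zeta/(1+\zeta)$ and leaves that of easy tasks unchanged. \citet{WatKarTer2026} derive asymptotic laws for gradient flow at general depth. They find that depth improves the exponent for $\zeta<1$, affects a logarithmic factor for $\zeta=1$ and does not change the exponent for $\zeta>1$. Their description uses one layer scale, the $L$-th root of the norm of the end-to-end vector, which is the common norm of the layers in a balanced network. \citet{BorPeh2025} treat Gaussian initialisation by an approximate mean field theory. They observe the speed-up on hard tasks, and they observe that on easy tasks networks of finite width eventually converge at a slower rate than their infinite-width limit. To our knowledge, the rate at finite width has not been determined in either regime.

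Our main result, Theorem~\ref{ThmGauss}, answers this question. With high probability, the loss on a hard task satisfies
\begin{equation}\label{EqIntroLaw}
\ell_t\asymp t^{-\frac{L\zeta}{L\zeta+1-\zeta}}+(Nt)^{-\frac{\alpha\zeta}{\alpha\zeta+1}},\qquad t\ge1,
\end{equation}
with constants that do not depend on $N$. On an easy task it is eventually of order $(Nt)^{-\alpha/(\alpha+1)}$, however smooth the target is. The first term in \eqref{EqIntroLaw} is the acceleration by depth studied in \citep{BorAtaPeh2025,WatKarTer2026}. We do not claim this effect as new, but we show that it requires no balancedness (Corollary~\ref{CorBounded}). The second term changes the conclusions at every fixed width (Corollary~\ref{CorExponent}). It takes over as soon as $L>\alpha(1-\zeta)$, and it makes the network slower than the kernel rate whenever $\zeta>1-1/\alpha$, which includes a range of hard tasks. The threshold $1-1/\alpha$ is the source exponent of a randomly initialised neuron. That the roughness of the random initial function can limit learning was shown in the kernel regime by \citet{CheLiLin2024}.

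The second term has a simple heuristic explanation. To fit $J\gg N$ coordinates, the first layer has to erase its initial values on them in one hidden direction, which costs a squared displacement $J/N$. If displacement is charged at rate $1/t$, we obtain the trade-off $J^{-\alpha\zeta}+J/(Nt)$ of nonparametric regression with $Nt$ observations. Theorem~\ref{ThmCompare} makes this precise: $\ell_t$ is of the same order as the minimum of the loss plus $1/t$ times the squared distance to the initialisation. This is a non-convex counterpart of the comparison between gradient flow and ridge regression by \citet{AliKolTib2019}.

The main difficulty is the upper bound. The usual conservation law \citep{AroCohHaz2018,DuHuLee2018} is void for the first layer, because $W_1(0)$ has infinite norm. Moreover, the product of the upper layers, which sets the speed of the first layer, does tend to zero for $\zeta>1-1/\alpha$. We match the network with ridge regression at a penalty determined by its current loss. A data-dependent matching of a non-linear method with a linear regularisation path was used for conjugate gradients by \citet{HucReiSta2025}. At the resolution given by this penalty the first layer has finite norm and obeys an approximate conservation law (Lemma~\ref{LemFirst}), whose defect we control by a self-bounding argument (Proposition~\ref{PropSpeed}). Section~\ref{SecPrelim} collects the tools, Section~\ref{SecAnalysis} proves the results, and Section~\ref{SecConclusion} discusses their limits. The appendix lists the notation.

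\section{Ridge regression and deep linear networks}\label{SecPrelim}

For vectors, $\norm{\cdot}$ is the Hilbert space norm. For operators, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_{HS}$ the Hilbert--Schmidt norm and ${}^\top$ the adjoint. We put $\Sigma_\mu=\Sigma+\mu I$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $L$, $\Sigma$, $y$ and on the parameters $M,t_0,\eta,\delta$ introduced below. They never depend on time, on the widths or on the parameter $\eps$ of Section~\ref{SecAnalysis}.

The optimal value of the ridge criterion with penalty $\mu>0$ is
\begin{equation*}
\cE(\mu)\coloneqq\min_{\beta\in\cH}\big\{\norm{y-\Sigma^{1/2}\beta}^2+\mu\norm{\beta}^2\big\}
=\mu\norm{\Sigma_\mu^{-1/2}y}^2
=\int_0^\infty\frac{\mu}{(s+\mu)^2}\sum_{j:\,s_j\le s}y_j^2\,ds .
\end{equation*}
The sum is of order $(s\wedge1)^\zeta$ by \eqref{EqPower}. This gives the left-hand relation in
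\begin{equation}\label{EqRidge}
\cE(\mu)\asymp\begin{cases}\mu^\zeta,&\zeta<1,\\ \mu\log(e/\mu),&\zeta=1,\\ \mu,&\zeta>1,\end{cases}
\qquad\qquad
b(u)^2\coloneqq\begin{cases}u^{-(1-\zeta)/\zeta},&\zeta<1,\\ \log(e/u),&\zeta=1,\\ 1,&\zeta>1,\end{cases}
\end{equation}
where $\mu,u\in(0,1]$. We also set $\lambda(u)\coloneqq u/b(u)^2$. The function $b\ge1$ is non-increasing, $\lambda(u)\le u$, and $\cE(\lambda(u))\asymp u$. Thus $\lambda(u)$ is the penalty and $b(u)$ the size of the coefficient vector that correspond to the loss level $u$. The source condition enters only through the next lemma.

\begin{lemma}\label{LemRidge}
Let $\eta\in(0,1)$ and $0<u\le1-\eta$. If $f\in\cH$ and $r=y-f$ satisfy $\norm{r}^2\le u$, then with a constant $C_0$
\begin{equation*}
\text{\rm(a)}\quad \ip{y}{r}\le C_0\,b(u)\norm{\Sigma^{1/2}r}+u/2,\qquad\qquad
\text{\rm(b)}\quad b(u)\lesssim\norm{\Sigma_{\lambda(u)}^{-1/2}f}.
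\end{equation*}
\end{lemma}

\begin{proof}
Write $b=b(u)$ and $\lambda=\lambda(u)$. By \eqref{EqRidge}, $\sup_{\mu\le1}\cE(\mu/H)/\cE(\mu)\to0$ as $H\to\infty$. Since $\cE(\lambda)\asymp u$, there is $H\ge1$, independent of $u$, such that $\cE(\lambda/H)\le u/4$, and $\cE(H\lambda)\ge4u$ whenever $H\lambda\le1$. With $\mu=\lambda/H$ we obtain (a) from
\begin{equation*}
\ip{y}{r}\le\norm{\Sigma_\mu^{-1/2}y}\norm{\Sigma_\mu^{1/2}r}
\le\sqrt{\tfrac{u}{4\mu}}\big(\norm{\Sigma^{1/2}r}+\sqrt{\mu u}\big)
=\tfrac12\sqrt H\,b\norm{\Sigma^{1/2}r}+\tfrac u2 .
\end{equation*}
For (b) take $\mu=H\lambda$. If $\mu\le1$, then
\begin{equation*}
\norm{\Sigma_\lambda^{-1/2}f}\ge\norm{\Sigma_\mu^{-1/2}f}\ge\sqrt{\cE(\mu)/\mu}-\sqrt{u/\mu}\ge b/\sqrt H .
\end{equation*}
If $\mu>1$, then $b^2=u/\lambda\le H$, while $\sqrt2\,\norm{\Sigma_\lambda^{-1/2}f}\ge\norm{f}\ge1-\sqrt{1-\eta}$.
\end{proof}

We turn to the network. For now the hidden layers may have any widths, finite or infinite. We only require that $W_2(0),\dots,W_L(0)$ and $\Xi\coloneqq W_1(0)\Sigma^{1/2}$ are bounded operators. The parameter is the displacement
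\begin{equation*}
\theta=\big(V,\,W_2-W_2(0),\dots,W_L-W_L(0)\big),\qquad V=W_1-W_1(0),
\end{equation*}
and $\norm{\theta}^2$ is the sum of the squared Hilbert--Schmidt norms of its components. Put
\begin{equation*}
\Phi=\Xi+V\Sigma^{1/2},\qquad v=W_2^\top\cdots W_L^\top,\qquad f=\Phi^\top v,\qquad r=y-f .
\end{equation*}
Then $\ell(\theta)=\norm{r}^2$ is a continuous polynomial on a Hilbert space. The flow $\dot\theta=-\frac12\nabla\ell(\theta)$, $\theta_0=0$, satisfies $\dot\ell=-2\norm{\dot\theta}^2$. By the Cauchy--Schwarz inequality, its path length $\Lambda_t=\int_0^t\norm{\dot\theta}$ obeys
\begin{equation}\label{EqLength}
\Lambda_t-\Lambda_{t'}\le\sqrt{(t-t')\,\ell_{t'}/2},\qquad t'\le t .
\end{equation}
In particular, the flow exists for all times and is unique.

Define backward vectors by $z_{L+1}=1$ and $z_k=W_k^\top z_{k+1}$, so that $v=z_2$, and forward vectors by $h_1=\Phi r$ and $h_k=W_kh_{k-1}$. The flow reads
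\begin{equation}\label{EqFlow}
\dot V=v\,(\Sigma^{1/2}r)^\top,\qquad \dot W_k=z_{k+1}h_{k-1}^\top,\quad k=2,\dots,L .
\end{equation}
Let $a=\norm{W_L}$ and $m=\ip{f}{r}$. Since $m=W_Lh_{L-1}=\ip{W_L}{\dot W_L}$, we have
\begin{equation}\label{EqBasic}
\tfrac{d}{dt}a^2=2m,\qquad \abs{m}\le a\norm{\dot\theta},\qquad \norm{v}\norm{\Sigma^{1/2}r}\le\norm{\dot\theta}.
\end{equation}
The upper layers are controlled by the conservation laws of \citet{AroCohHaz2018} and \citet{DuHuLee2018}. Related bounds in terms of the imbalance are given in \citep{MinVidMal2023}.

\begin{lemma}\label{LemUpper}
If $\norm{W_k(0)}\le M$ for $k=2,\dots,L$, then at all times
\begin{equation*}
\norm{W_2}^2\le a^2+LM^2,\qquad (a^2-LM^2)_+^{L-1}\le\norm{v}^2\le(a^2+LM^2)^{L-1}.
\end{equation*}
\end{lemma}

\begin{proof}
For $2\le k<L$, both $W_kW_k^\top$ and $W_{k+1}^\top W_{k+1}$ have the derivative $z_{k+1}h_k^\top+h_kz_{k+1}^\top$. Their difference is therefore constant and has norm at most $M^2$. Hence $\norm{W_k}^2\le\norm{W_{k+1}}^2+M^2$, which gives both upper bounds. Moreover,
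\begin{equation*}
\norm{z_k}^2\ge\norm{W_{k+1}z_{k+1}}^2-M^2\norm{z_{k+1}}^2,\qquad
\norm{z_{k+1}}^2=\ip{W_{k+1}z_{k+1}}{z_{k+2}}\le\norm{W_{k+1}z_{k+1}}\norm{z_{k+2}}.
\end{equation*}
So the ratios $\varrho_k=\norm{z_k}^2/\norm{z_{k+1}}^2$ satisfy $\varrho_L=a^2$ and $\varrho_k\ge\varrho_{k+1}-M^2$. If $a^2>LM^2$, then by induction they are all well defined and at least $a^2-LM^2$. Their product is $\norm{v}^2$.
\end{proof}

For the first layer we replace $W_1$ by its regularised version $\Phi\Sigma_\mu^{-1/2}$. The initial size of this operator and the accumulated residual are denoted by
\begin{equation*}
\nu(\mu)\coloneqq\norm{\Xi\Sigma_\mu^{-1/2}},\qquad A_t\coloneqq\int_0^tv_{t'}r_{t'}^\top\,dt' .
\end{equation*}

\begin{lemma}[Regularised conservation law]\label{LemFirst}
At all times and for all $\mu>0$,
\begin{equation*}
\norm{\Phi\Sigma_\mu^{-1/2}}^2\le\norm{W_2}^2+\nu(\mu)^2+2\nu(\mu)\sqrt\mu\,\norm{A}.
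\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{EqFlow}, $\Phi=\Xi+A\Sigma$. Both sides of the identity
\begin{equation}\label{EqConservation}
A\Sigma A^\top+A\Xi^\top+\Xi A^\top=W_2^\top W_2-W_2(0)^\top W_2(0)
\end{equation}
vanish at time zero and have the derivative $vh_1^\top+h_1v^\top$, so it holds at all times. For a unit vector $e$ put $\xi=\Xi^\top e$ and $w=A^\top e$. Using $\Sigma\Sigma_\mu^{-1}=I-\mu\Sigma_\mu^{-1}$, we get
\begin{align*}
\norm{\Sigma_\mu^{-1/2}\Phi^\top e}^2
&=\norm{\Sigma_\mu^{-1/2}\xi}^2-2\mu\ip{\Sigma_\mu^{-1}\xi}{w}+2\ip{\xi}{w}+\ip{w}{\Sigma^2\Sigma_\mu^{-1}w}\\
&\le\nu(\mu)^2+2\nu(\mu)\sqrt\mu\,\norm{A}+2\ip{\xi}{w}+\ip{w}{\Sigma w}.
\end{align*}
By \eqref{EqConservation}, the last two terms add up to at most $\norm{W_2e}^2$.
\end{proof}

\section{Analysis of the loss}\label{SecAnalysis}

We first argue deterministically. For $M\ge1$, $\eps\in[0,1]$, $t_0\ge1$ and $\eta>0$ consider the following conditions on the initialisation.
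\begin{enumerate}
\item[(I1)] $\norm{W_k(0)}\le M$ for $k\ge2$, and $\nu(\mu)^2\le M^2(1+\eps\mu^{-1/\alpha})$ for all $\mu\in(0,1]$.
\item[(I2)] $\norm{\Sigma_\mu^{-1/2}(y-\Xi^\top v)}^2\ge M^{-2}\eps\mu^{-1/\alpha}\norm{v}^2$ for all vectors $v$ and all $\mu$ with $\eps\mu^{-1/\alpha}\ge M^2$.
\item[(I3)] $\eta\le\ell_{t_0}\le1-\eta$.
\end{enumerate}
The parameter $\eps$ measures the roughness of the first layer, and Gaussian initialisation will correspond to $\eps=1/N$. Condition (I2) says that the rough part can neither cancel itself nor imitate the target. It is void for $\eps=0$. Condition (I3) says that at some time the network is better than the zero predictor, as in the deficiency margin of \citet{AroCohGolHu2019}. Note that (I1) implies $\norm{\Xi}\le\sqrt2\,\nu(1)\le2M$ and thus $\ell_0\lesssim1$.

\subsection{Distance to the sublevel sets}

The displacement needed to reach the loss level $u$ is governed by
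\begin{equation}\label{EqD}
D(u)^2\coloneqq b(u)^{2/L}+\eps\lambda(u)^{-1/\alpha}.
\end{equation}
The first term is the cost of building a coefficient vector of norm $b(u)$ from $L$ factors. The second is the cost of erasing the initial weights.

\begin{proposition}\label{PropDistance}
Assume {\rm(I1)} and {\rm(I2)}. Let $\theta$ be any parameter with $\ell(\theta)\le u$, where $0<u\le1-\eta$, and put $d=1+\norm{\theta}$. Then $D(u)\lesssim d$. If $\eps>0$ and $\mu$ is defined by $\eps\mu^{-1/\alpha}=4M^2d^2$, then also
\begin{equation}\label{EqvUpper}
d\norm{v}\le b(u)\sqrt{\lambda(u)/\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Write $b=b(u)$ and $\lambda=\lambda(u)$. Since $f=\Xi^\top v+\Sigma^{1/2}V^\top v$, Lemma~\ref{LemRidge}(b) and (I1) give
\begin{equation}\label{EqbBound}
b\lesssim\big(d+\sqrt{\eps\lambda^{-1/\alpha}}\big)\norm{v}.
\end{equation}
We have $\norm{v}\le(Md)^{L-1}$. For the first claim it therefore suffices to show $\eps\lambda^{-1/\alpha}\lesssim d^2$, because \eqref{EqbBound} then yields $b\lesssim d^L$. This is trivial for $\eps=0$, and for $\eps>0$ it amounts to $\mu\lesssim\lambda$.

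From (I2) and $y-\Xi^\top v=\Sigma^{1/2}V^\top v+r$ we obtain
\begin{equation*}
2d\norm{v}\le\norm{\Sigma_\mu^{-1/2}(y-\Xi^\top v)}\le d\norm{v}+\sqrt{u/\mu},
\end{equation*}
which is \eqref{EqvUpper}. If $\mu>\lambda$, then \eqref{EqbBound} and \eqref{EqvUpper} give
\begin{equation*}
b\lesssim(\mu/\lambda)^{1/(2\alpha)}d\norm{v}\le b\,(\mu/\lambda)^{-(1-1/\alpha)/2}.
\end{equation*}
As $\alpha>1$, this forces $\mu\lesssim\lambda$.
\end{proof}

\subsection{Speed of gradient flow}

We now show that the flow does not travel much further than necessary. For $\zeta<1$ put $\delta=(1-\zeta)/L$, and for $\zeta\ge1$ let $\delta>0$ be arbitrary. Define
\begin{equation*}
\Db(u)^2\coloneqq\lambda(u)^{-\delta}+\eps\lambda(u)^{-1/\alpha}\ge1 .
\end{equation*}
Then $\Db=D$ for $\zeta<1$, and $D\lesssim\Db$ in all cases. Put $q=\frac12(\delta\wedge\alpha^{-1})$. Since $\lambda(u)/u$ is non-decreasing, we have for $0<u\le u'\le1$ and $i\in\{1,2\}$
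\begin{equation}\label{EqGrowth}
\Db(u')\le(u/u')^q\,\Db(u),\qquad\text{and hence}\qquad \int_u^1\Db(s)^i\,\frac{ds}{s}\le\frac{\Db(u)^i}{iq}.
\end{equation}
Along the flow we abbreviate $b_t=b(\ell_t)$, $\lambda_t=\lambda(\ell_t)$, $D_t=D(\ell_t)$ and $\Db_t=\Db(\ell_t)$.

\begin{proposition}\label{PropSpeed}
Under {\rm(I1)} and {\rm(I3)} we have for all $t\ge t_0$
\begin{equation*}
t\,\ell_t\lesssim\Db_t^2,\qquad 1+\Lambda_t\lesssim\Db_t,\qquad \norm{v_t}\gtrsim b_t/\Db_t .
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{EqLength}, the quantities $\Lambda$, $a$, $\norm{v}$ and $\norm{A}$ are bounded by a constant on $[0,t_0]$. For $t\ge t_0$ we have $v_t\ne0$ because $\ell_t<1$. We also have $\ell_t>0$, because zeros of $\ell$ are equilibria and cannot be reached in finite time. Fix $T\ge t_0$. By continuity,
\begin{equation*}
K\coloneqq1\vee\max_{t_0\le t\le T}\frac{b_t}{\Db_t\norm{v_t}}
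\end{equation*}
is finite. We shall prove $K\lesssim\sqrt K$. Below, all times lie in $[t_0,T]$, and no constant depends on $T$ or $K$.

\emph{Step 1: the readout.} We have $\ell=\ip{y}{r}-m$. Lemma~\ref{LemRidge}(a) with $u=\ell$, the definition of $K$ and \eqref{EqBasic} give
\begin{equation}\label{EqKey}
m+\ell/2\le C_0\,b\norm{\Sigma^{1/2}r}\le C_0K\Db\norm{\dot\theta}.
\end{equation}
If $m\ge0$, then $2m\ell\le(m+\ell/2)^2$. Whatever the sign of $m$, we conclude that
\begin{equation*}
\tfrac{d}{dt}a^2=2m\le\frac{C_0^2K^2\Db^2\norm{\dot\theta}^2}{\ell}=\frac{C_0^2K^2}{2}\,\Db^2\,\frac{-\dot\ell}{\ell}.
\end{equation*}
Integrating and using \eqref{EqGrowth}, we obtain $a_t\lesssim K\Db_t$.

\emph{Step 2: path length and time.} Insert $-m\le a\norm{\dot\theta}\lesssim K\Db\norm{\dot\theta}$ into \eqref{EqKey}. This yields the gradient inequality $\ell\lesssim K\Db\norm{\dot\theta}$. As in the classical argument for inequalities of \L{}ojasiewicz type \citep{Kur1998}, we rewrite it as
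\begin{equation*}
\norm{\dot\theta}\lesssim K\Db\,\frac{-\dot\ell}{\ell}\qquad\text{and}\qquad 1\lesssim K^2\Db^2\,\frac{-\dot\ell}{\ell^2}.
\end{equation*}
We integrate from $t_0$ to $t$, using \eqref{EqGrowth} for the first bound and the monotonicity of $\Db$ for the second. Since $\Lambda_{t_0}$ and $t_0$ are bounded by constants, we find
\begin{equation}\label{EqStep2}
1+\Lambda_t\lesssim K\Db_t,\qquad t\lesssim K^2\Db_t^2/\ell_t .
\end{equation}

\emph{Step 3: the accumulated residual.} Put
\begin{equation*}
\omega=(a^2-LM^2)_+^{(L-1)/2},\qquad \Omega=\tfrac1{L+1}(a^2-LM^2)_+^{(L+1)/2}.
\end{equation*}
Then $\dot\Omega=\omega m$, and $\omega\le\norm{v}$ by Lemma~\ref{LemUpper}. Multiplying the first inequality of \eqref{EqKey} by $\omega$ gives $\omega\ell/2\le C_0b\norm{\dot\theta}-\dot\Omega$. Since $\Omega\ge0$ and $b$ is non-decreasing in time,
\begin{equation*}
\int_{t_0}^t\omega\ell\le2C_0b_t\Lambda_t+2\Omega_{t_0}\lesssim b_t(1+\Lambda_t).
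\end{equation*}
At times with $a^2\ge2LM^2$, Lemma~\ref{LemUpper} shows $\norm{v}\le3^{(L-1)/2}\omega$. At all other times $a\norm{v}\lesssim1$, and multiplying the same inequality by $\norm{v}$ gives
\begin{equation*}
\norm{v}\ell/2\le C_0b\norm{\dot\theta}+a\norm{v}\norm{\dot\theta}\lesssim b\norm{\dot\theta}.
\end{equation*}
In both cases $\norm{v}\ell\lesssim\omega\ell+b\norm{\dot\theta}$, so that $\int_{t_0}^t\norm{v}\ell\lesssim b_t(1+\Lambda_t)$. Now use $\norm{\dot A}=\norm{v}\sqrt\ell$, the monotonicity of the loss and $\lambda_t/\ell_t=b_t^{-2}$. Together with \eqref{EqStep2} this yields
\begin{equation}\label{EqStep3}
\sqrt{\lambda_t}\,\norm{A_t}\le\norm{A_{t_0}}+\sqrt{\lambda_t/\ell_t}\int_{t_0}^t\norm{v}\ell\lesssim1+\Lambda_t\lesssim K\Db_t .
\end{equation}

\emph{Step 4: closing the bound.} By (I1), $\nu(\lambda_t)\le M\Db_t$. We combine Lemma~\ref{LemRidge}(b), Lemma~\ref{LemFirst} at $\mu=\lambda_t$, Lemma~\ref{LemUpper} and \eqref{EqStep3} to get
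\begin{equation*}
b_t^2\lesssim\norm{\Phi_t\Sigma_{\lambda_t}^{-1/2}}^2\norm{v_t}^2\lesssim\big(a_t^2+K\Db_t^2\big)\norm{v_t}^2 .
\end{equation*}
If $a_t^2\le2LM^2\Db_t^2$, this gives $b_t\lesssim\sqrt K\,\Db_t\norm{v_t}$. Otherwise $a_t^2-LM^2\ge\Db_t^2$, so $\norm{v_t}\ge\Db_t^{L-1}$ by Lemma~\ref{LemUpper}, and $b_t\le D_t^L\lesssim\Db_t^L\le\Db_t\norm{v_t}$. Taking the maximum over $t$ shows $K\lesssim\sqrt K$. Hence $K\lesssim1$, uniformly in $T$. This is the third claim, and the first two follow from \eqref{EqStep2}.
\end{proof}

\subsection{Gaussian initialisation}

We use two standard bounds for an $n\times k$ matrix $G$ with independent standard normal entries. For every fixed matrix $S$ with $\norm{S}\le1$ and every $\tau\ge0$,
\begin{align}
\PP\big(\norm{GS}>\sqrt n+\norm{S}_{HS}+\tau\big)&\le e^{-\tau^2/2},\label{EqChevet}\\
\PP\Big(\min_{\norm{v}=1}\norm{Gv}<\sqrt n-\sqrt k-\tau\Big)&\le e^{-\tau^2/2},\label{EqSmin}
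\end{align}
see \citet[Propositions~10.1 and~10.3]{HalMarTro2011} and \citet[Theorem~II.13]{DavSza2001}. By monotone convergence, \eqref{EqChevet} extends to $k=\infty$ and diagonal Hilbert--Schmidt operators $S$.

\begin{proposition}\label{PropGauss}
Let $p\in(0,1)$. There are $M$, $\eta$ and $N_0$, depending only on $p,\sigma,L,\Sigma,y$, such that Gaussian initialisation of any width $N\ge N_0$ satisfies {\rm(I1)--(I3)} with $\eps=1/N$ and $t_0=1$, with probability at least $1-p$. The restriction $N\ge N_0$ is needed only for {\rm(I3)}, and only if the readout is random.
\end{proposition}

\begin{proof}
\emph{Condition} (I1). By \eqref{EqChevet}, each bound $\norm{W_k(0)}\le\sigma(2+\tau)$, $k\ge2$, fails with probability at most $e^{-\tau^2/2}$. The operator $S=\Sigma^{1/2}\Sigma_\mu^{-1/2}$ has $\norm{S}\le1$ and $\norm{S}_{HS}^2=\sum_js_j/(s_j+\mu)\le C\mu^{-1/\alpha}$. Applying \eqref{EqChevet} with $\tau\mu^{-1/(2\alpha)}$ in place of $\tau$, we get
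\begin{equation*}
\nu(\mu)\le\sigma\Big(1+(\sqrt C+\tau)\sqrt{\mu^{-1/\alpha}/N}\Big)\qquad\text{for all }\mu=2^{-i},\ i\ge0,
\end{equation*}
outside an event of probability at most $\sum_{i\ge0}\exp(-\tau^22^{i/\alpha}/2)$. Since $\nu$ is monotone, (I1) holds with probability at least $1-p/4$ for large $\tau$ and $M$.

\emph{Condition} (I2). For $J\ge2$ fix a $(J-1)\times J$ matrix $Q_J$ whose rows are orthonormal and orthogonal to $(y_j/\sqrt{s_j})_{j\le J}$. The product of $Q_J$ with the first $J$ rows of $W_1(0)^\top$ equals $\sigma N^{-1/2}G_J$ for a standard Gaussian $(J-1)\times N$ matrix $G_J$. For $J\ge64N$, \eqref{EqSmin} with $\tau=\sqrt J/4$ shows that $\norm{G_Jv}\ge\frac12\sqrt J\norm{v}$ for all $v$, with probability at least $1-e^{-J/32}$. For a large constant $J_0$ this holds simultaneously for all $J\ge J_0N$ with probability at least $1-p/4$.

Now let $\mu^{-1/\alpha}\ge M^2N$ and $J=\#\{j:s_j\ge\mu\}$. By \eqref{EqPower} there is $c>0$ such that $J\ge c\mu^{-1/\alpha}\ge J_0N$ once $M$ is large. Therefore
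\begin{equation*}
\norm{\Sigma_\mu^{-1/2}(y-\Xi^\top v)}^2\ge\frac12\sum_{j\le J}\Big(\frac{y_j}{\sqrt{s_j}}-(W_1(0)^\top v)_j\Big)^2
\ge\frac{\sigma^2}{2N}\norm{G_Jv}^2\ge\frac{c\sigma^2\mu^{-1/\alpha}}{8N}\norm{v}^2 .
\end{equation*}
This is (I2), after enlarging $M$ once more.

\emph{Condition} (I3). Assume (I1). Up to time one the flow stays in the ball $\norm{\theta}\le\sqrt{\ell_0}$ by \eqref{EqLength}. On this ball the map $\theta\mapsto f$ and its first two derivatives are bounded in terms of $M$ and $L$ alone, because $f$ is a product of $L$ factors of bounded operator norm. So there is $H=H(M,L)$ with $\norm{\dot\theta}^2\le H\ell$ and $\norm{\ddot\theta}\le H\norm{\dot\theta}$ on $[0,1]$. Gronwall's inequality gives
\begin{equation}\label{EqStart}
e^{-2H}\ell_0\le\ell_1\le\ell_0-2e^{-2H}\norm{\dot\theta_0}^2 .
\end{equation}
By \eqref{EqFlow} for $k=L$,
\begin{equation*}
\norm{\dot\theta_0}\ge Z-2M^{L-1}\norm{f_0},\qquad Z\coloneqq\norm{W_{L-1}(0)\cdots W_2(0)\,\Xi y},
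\end{equation*}
where the product is empty for $L=2$. By rotation invariance, $Z^2$ is distributed as $\sigma^{2(L-1)}\norm{\Sigma^{1/2}y}^2$ times a product of $L-1$ independent $\chi^2_N/N$ variables. Chernoff's bound gives $\PP(\chi^2_N\le sN)\le\sqrt{es}$ for $s\le1/e$ and all $N$. Hence $Z\ge c'>0$ with probability at least $1-p/4$, where $c'$ does not depend on $N$.

If the readout is zero, then $f_0=0$ and $\ell_0=1$, and (I3) follows from \eqref{EqStart}. If it is random, then $\E\norm{f_0}^2=\sigma^{2L}\trace(\Sigma)/N$. With probability at least $1-p/4$, both $\norm{f_0}$ and $\abs{\ell_0-1}$ are then $O(N^{-1/2})$, and \eqref{EqStart} gives (I3) for all sufficiently large $N$.
\end{proof}

\subsection{Main results}

Propositions~\ref{PropDistance} and~\ref{PropSpeed} combine to a two-sided comparison of gradient flow with explicit penalisation.

\begin{theorem}\label{ThmCompare}
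Assume {\rm(I1)--(I3)}. If $\zeta<1$, let $t\ge t_0$. If $\zeta\ge1$, assume $\eps>0$, fix $\alpha'>\alpha$, on which the constants may depend, and let $t\ge t_0\vee\eps^{-\alpha'}$. Then
\begin{equation}\label{EqCompare}
t\,\ell_t\asymp D_t^2,\qquad
\ell_t\asymp\inf_\theta\Big\{\ell(\theta)+\frac{\norm{\theta}^2}{t}\Big\},\qquad
\norm{v_t}^2\asymp\frac1{t\lambda_t}.
\end{equation}
For $\zeta\ge1$ we have in addition $D_t^2\asymp\eps\lambda_t^{-1/\alpha}$.
\end{theorem}

\begin{remark}
By \eqref{EqFlow}, the first layer alone moves the predictor like a one-layer model with learning rate $\norm{v}^2$. The last relation in \eqref{EqCompare} says that the matching ridge penalty is the inverse of the effective time $t\norm{v_t}^2$. The lower bound on $\ell_t$ sets the distance to a sublevel set against the slow growth \eqref{EqLength} of the parameters. An argument of this type was used for shallow non-linear networks by \citet{WojE2020}.
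\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmCompare}]
We first check that $\Db_t\asymp D_t$ in the stated range. For $\zeta<1$ the two are equal. For $\zeta\ge1$ choose $\delta>0$ such that $(1+\delta)/\alpha'=1/\alpha-\delta$. If $\eps\lambda_t^{-1/\alpha}\le\lambda_t^{-\delta}$, then Proposition~\ref{PropSpeed} and $\lambda_t\le\ell_t$ give
\begin{equation*}
\eps^{-\alpha'}\le t\lesssim\lambda_t^{-1-\delta},\qquad\text{that is,}\qquad \lambda_t^{-\delta}\lesssim\eps\lambda_t^{-1/\alpha}.
\end{equation*}
The last bound is trivial in the opposite case. Thus $D_t^2\lesssim\Db_t^2\lesssim\eps\lambda_t^{-1/\alpha}\le D_t^2$.

\emph{First relation.} The upper bound is contained in Proposition~\ref{PropSpeed}. Since $\norm{\theta_t}\le\Lambda_t$, Propositions~\ref{PropDistance} and~\ref{PropSpeed} provide constants $c_1,C_1>0$ with
\begin{equation*}
1+\Lambda_t\ge c_1\Db_t,\qquad 1+\Lambda_{t'}\le C_1\Db_{t'}\quad\text{for all }t'\ge t_0 .
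\end{equation*}
Fix $H\ge1$ with $C_1H^{-q}\le c_1/2$. If $H\ell_t\le\ell_{t_0}$, choose $t'\in[t_0,t]$ with $\ell_{t'}=H\ell_t$. Then \eqref{EqGrowth} and \eqref{EqLength} give
\begin{equation*}
\tfrac12c_1\Db_t\le\Lambda_t-\Lambda_{t'}\le\sqrt{Ht\ell_t/2}.
\end{equation*}
Otherwise $\ell_t\ge\eta/H$, and $\Db_t^2\lesssim1\lesssim t\ell_t$ because $t\ge1$.

\emph{Second relation.} The choice $\theta=\theta_t$ bounds the infimum by $\ell_t+\Lambda_t^2/t\lesssim\ell_t$. For the converse it suffices to consider $\theta$ with $\ell(\theta)\le\ell_t/4$. Its predictor differs from $f_0$ by at least $\sqrt{\ell_0}/2\ge\sqrt\eta/2$. As $\theta\mapsto f$ is Lipschitz on the unit ball, with a constant depending only on $M$ and $L$, we get $\norm{\theta}\gtrsim1$. Proposition~\ref{PropDistance} with $u=\ell_t$ now gives $\norm{\theta}^2\gtrsim D_t^2\gtrsim t\ell_t$.

\emph{Third relation.} Since $b_t^2/D_t^2\asymp b_t^2/(t\ell_t)=1/(t\lambda_t)$, we must show $\norm{v_t}\asymp b_t/D_t$. The lower bound is in Proposition~\ref{PropSpeed}. For the upper bound note that $d=1+\norm{\theta_t}\asymp D_t$. If the first term in \eqref{EqD} is the larger one, then $\norm{v_t}\lesssim D_t^{L-1}\lesssim b_t/D_t$. If the second is the larger one, then $\mu\asymp\lambda_t$ in \eqref{EqvUpper}, which again gives $\norm{v_t}\lesssim b_t/D_t$.
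\end{proof}

Solving the first relation for the loss gives the scaling law.

\begin{theorem}\label{ThmGauss}
Assume \eqref{EqPower} and let $L\ge2$, $\sigma>0$, $p\in(0,1)$ and $\alpha'>\alpha$. Consider Gaussian initialisation of width $N$, with $N\ge1$ if the readout is zero and $N\ge N_0$ from Proposition~\ref{PropGauss} if it is random. With probability at least $1-p$, simultaneously for all $t$ in the indicated range,
\begin{equation*}
\ell_t\asymp
\begin{cases}
t^{-\frac{L\zeta}{L\zeta+1-\zeta}}+(Nt)^{-\frac{\alpha\zeta}{\alpha\zeta+1}},&\zeta<1,\quad t\ge1,\\[2pt]
(Nt)^{-\frac{\alpha}{\alpha+1}}\,\big(\log(eNt)\big)^{\frac1{\alpha+1}},&\zeta=1,\quad t\ge N^{\alpha'},\\[2pt]
(Nt)^{-\frac{\alpha}{\alpha+1}},&\zeta>1,\quad t\ge N^{\alpha'}.
\end{cases}
\end{equation*}
The constants depend only on $p,\sigma,L,\Sigma,y$ and $\alpha'$.
\end{theorem}

\begin{proof}
By Proposition~\ref{PropGauss}, Theorem~\ref{ThmCompare} applies with $\eps=1/N$ and $t_0=1$. For $\zeta<1$ we have $\lambda(u)=u^{1/\zeta}$, and $t\ell_t\asymp D_t^2$ reads
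\begin{equation}\label{EqImplicit}
t\asymp\ell_t^{-1-\frac{1-\zeta}{L\zeta}}+\eps\,\ell_t^{-1-\frac1{\alpha\zeta}}.
\end{equation}
Each summand is $\lesssim t$, which gives the lower bound on $\ell_t$. One of them is $\gtrsim t$, which gives the upper bound. For $\zeta\ge1$ the relation reads $Nt\asymp\ell_t^{-1-1/\alpha}b_t^{2/\alpha}$. Here $b_t=1$ if $\zeta>1$. If $\zeta=1$, taking logarithms shows $b_t^2\asymp\log(eNt)$.
\end{proof}

At fixed width we obtain the following phase diagram.

\begin{corollary}\label{CorExponent}
Consider Gaussian initialisation of any fixed width $N\ge1$ and put $\bar\zeta=\zeta\wedge1$. Almost surely on the event $\{\inf_t\ell_t<1\}$,
\begin{equation*}
\lim_{t\to\infty}\frac{-\log\ell_t}{\log t}=\chi\coloneqq\frac{\bar\zeta}{\bar\zeta+\max\{(1-\bar\zeta)/L,\ 1/\alpha\}} .
\end{equation*}
If $\zeta<1-1/\alpha$, then $\chi>\zeta$ and $\norm{v_t}\to\infty$ on this event. If $\zeta>1-1/\alpha$, then $\chi<\zeta$ and $\norm{v_t}\to0$. The event has probability one for zero readout, and probability tending to one as $N\to\infty$ for random readout.
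\end{corollary}

\begin{proof}
Let $p\to0$ in Proposition~\ref{PropGauss}. This gives the last sentence, and it shows that (I1) and (I2) hold almost surely for some $M$. Almost surely $\ell_0>0$, hence $\ell_t>0$ for all $t$. On the stated event, (I3) therefore holds for some $t_0$ and $\eta$. The limit follows from Theorem~\ref{ThmCompare} as in the previous proof. Since $\lambda_t=\ell_t^{1/\bar\zeta+o(1)}$, \eqref{EqCompare} gives $\norm{v_t}^2=t^{\chi/\bar\zeta-1+o(1)}$. Finally, $\chi-\bar\zeta$ has the sign of $1-1/\alpha-\bar\zeta$.
\end{proof}

\begin{example}\
\begin{enumerate}[(i)]
\item Let $\alpha=4$ and $\zeta=1/4$. The exponent rises from the kernel value $1/4$ to $2/5$ at depth two and to $1/2$ at depth three. It equals $1/2$ at every larger depth.
\item Let $\alpha=2$ and $\zeta=3/4$. The first term in \eqref{EqIntroLaw} has exponent $6/7$ at depth two, increasing to $1$ as $L\to\infty$. Yet $\chi=3/5$ at every depth and every finite width, which is below the kernel value $3/4$.
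\item For $\zeta<1$ and $L>\alpha(1-\zeta)$, the two terms in \eqref{EqIntroLaw} cross at
\begin{equation*}
t=N^{\frac{\alpha(L\zeta+1-\zeta)}{L-\alpha(1-\zeta)}} .
\end{equation*}
The accelerated law is thus a transient whose length is polynomial in the width, and the limits $N\to\infty$ and $t\to\infty$ of $-\log\ell_t/\log t$ do not commute.
\end{enumerate}
\end{example}

The slow-down is caused by the roughness of the first layer. Narrow or unbalanced layers alone do not produce it on hard tasks, as the case $\eps=0$ shows.

\begin{corollary}\label{CorBounded}
Let $\zeta<1$, let the hidden widths be arbitrary, and let $W_1(0),\dots,W_L(0)$ be any bounded operators. Then either $\ell_t\ge1$ for all $t$, or $\ell_t\asymp t^{-L\zeta/(L\zeta+1-\zeta)}$ as $t\to\infty$, with constants depending on the initialisation.
\end{corollary}

\begin{proof}
Since $\nu(\mu)\le\norm{W_1(0)}$, Conditions (I1) and (I2) hold with $\eps=0$. The loss is positive, because $y$ is not in the range of $\Sigma^{1/2}$ by \eqref{EqRidge}. Unless $\ell_t\ge1$ for all $t$, Condition (I3) therefore holds for some $t_0$ and $\eta$. The claim is \eqref{EqImplicit} with $\eps=0$.
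\end{proof}

\section{Conclusion}\label{SecConclusion}

On power-law data, gradient flow in a deep linear network needs time of order $D(u)^2/u$ to reach the loss level $u$, where $D(u)$ is the order of the distance from the initialisation to that level. Depth lowers the part of this distance that is spent on representing the target. It does not lower the part that is spent on erasing the random first layer, whereas width does. This explains why the benefit of depth ends at $L=\alpha(1-\zeta)$. It also explains why, at finite width, the boundary between acceleration and slow-down lies at the regularity $1-1/\alpha$ of a random neuron rather than at the boundary $\zeta=1$ of the reproducing kernel Hilbert space.

Several questions are not settled here. For $\zeta\ge1$ and $t<N^{\alpha'}$ we only have the upper bound of Proposition~\ref{PropSpeed}, which we do not expect to be sharp. For a random readout and small width, Corollary~\ref{CorExponent} is conditional on the network improving on the zero predictor. All results concern scalar outputs, the population loss and continuous time, so they do not count steps of gradient descent. It would be interesting to see how the term $(Nt)^{-\alpha\zeta/(\alpha\zeta+1)}$ interacts with sampling noise, which produces the same exponent in the sample size, and whether it persists in non-linear networks.

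\appendix
\section*{Summary of notation}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}ll@{}}
\toprule
$\alpha$, $\zeta$ & capacity and source exponents, \eqref{EqPower}\\
$b(u)$, $\lambda(u)=u/b(u)^2$ & coefficient size and ridge penalty at loss level $u$, \eqref{EqRidge}\\
$\theta$, $\Lambda_t$ & displacement from the initialisation and path length\\
$\Phi=W_1\Sigma^{1/2}$, $\Xi$ & first layer in prediction coordinates and its initial value\\
$v=W_2^\top\cdots W_L^\top$, $a=\norm{W_L}$ & product of the upper layers and norm of the readout\\
$f=\Phi^\top v$, $r=y-f$, $m=\ip{f}{r}$ & predictor, residual and their scalar product\\
$\nu(\mu)$, $A_t$ & regularised initial norm and accumulated residual\\
$\eps$ & roughness of the first layer, $1/N$ in the Gaussian case\\
$D(u)$, $\Db(u)$ & distance scale \eqref{EqD} and its majorant\\
\bottomrule
\end{tabular}
\end{center}

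\end{document}
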